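# Dynamic Weisfeiler–Lehman Partitions Change at Most 7n/4 Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional Dynamic WL test ($k$-DWL) of Wang et al. (2024) measures the expressive power of dynamic graph neural networks. It reads the complete interaction history, so its partition of node tuples can only become finer as time passes. We ask how many times this partition can change on $n$ nodes. The maximum is $n-1$ for $k=1$, and $\frac32n-O(\log n)$ for the exact test $k=n$. We prove that it is $(\frac74-o(1))n$ whenever $2\le k=o(n)$, so these tests can change more often than the symmetry they approximate. For $k=2$, the level of HopeDGN, the maximum is $\frac74n-\Theta(\sqrt n)$. Our main technical result is that the longest chain of coherent configurations on $n$ points has length $\frac74n-\Theta(\sqrt n)$. This closes, to first order, the gap between the lower bound of about $\frac32n$ from permutation groups and the upper bound $2n$ from semisimple algebras.

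## 1 Introduction

Wang et al. (2024) represent a dynamic graph by its Dynamic Adjacency Tensor, which stores every interaction time of every node pair. On this tensor they define the $k$-DWL tests, and they show that their Global HopeDGN network matches 2-DWL. Their analysis fixes the query time. In use, however, a model is queried repeatedly while interactions keep arriving.

Since the tensor forgets nothing, two candidate links that the test has separated stay separated. Call a timestamp *critical* if it separates candidates that were equivalent just before it. Embedding values may move at every timestamp, but the set of distinctions available to the model grows only at critical ones. *How many critical timestamps can a dynamic graph have, and how does the answer depend on $k$?*

Let $N_k(n)$ be the maximum on $n$ nodes, and let $\beta(n)$ be the number of ones in the binary expansion of $n$. We obtain the following values.

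| Test | $N_k(n)$ |
|---|---|
| $k=1$ | $n-1$ |
| $k=2$ | $\frac74n-\Theta(\sqrt n)$ |
| $2\le k=o(n)$ | $(\frac74-o(1))\,n$ |
| $k=n$ | $\lceil 3n/2\rceil-\beta(n)-1$ |

The first row is elementary, and the last follows from a theorem of Cameron, Solomon and Turull (1989). Our contributions are the middle rows:

- We prove that every chain of coherent configurations on $n\ge3$ points has length at most $\frac74n-\frac1{20}\sqrt n$. This bounds $N_k(n)$ for all $k\ge2$, however long the stream is.
- We construct undirected, featureless dynamic graphs that match this bound for $k=2$, up to the constant in front of $\sqrt n$.
- We show that the constant $\frac74$ persists for every sublinear $k\geq 2$. In particular, $N_k(n)$ is not monotone in $k$.

## 2 Related Works

**Expressive power on dynamic graphs.** Souza et al. (2022), Wang et al. (2024) and Wałęga and Rawson (2025) characterize temporal networks by WL-type tests. They study which inputs can be separated, whereas we count the changes of the partition along one stream.

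**Chains of colorings and groups.** Lichter, Ponomarenko and Schweitzer (2019) proved that chains of semisimple subalgebras of $M_n(\mathbb C)$ have length at most $2n$. Cameron, Solomon and Turull (1989) determined the longest subgroup chain in $\mathrm{Sym}(n)$, and the standard chain attaining it gives about $\frac32n$ nested coherent configurations. These are the best earlier bounds that we know for our chain problem. Our upper bound starts from the potential function of Lichter et al. and adds the restrictions imposed by the entrywise product.

Döring and Neuen (2026) bound the number of *rounds* of 2-WL by $5(n-1)$, using a wider class of coloring sequences. Grohe, Lichter and Neuen (2023) construct chains of $\Omega_k(n^{k-1})$ stable colorings of $k$-tuples. Pairwise interactions cannot produce such long chains for $k\ge3$.

**Parity constructions.** Our four-node gadgets are the simplified gadgets of Cai, Fürer and Immerman (1992). Fuhlbrück, Köbler and Verbitsky (2021) study the resulting configurations and their relation to partial linear spaces. For general $k$ we adapt the bounded-width parity argument of Grigoriev (2001) and Schoenebeck (2008).

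## 3 Preliminaries

**Dynamic Graph.** A dynamic graph consists of a set $V$ of $n\ge3$ nodes, fixed node features $X_v$, and finitely many undirected interactions $(u,v,\tau)$ with $u\ne v$. Its distinct timestamps are $\tau_1<\tau_2<\cdots$. The *snapshot* $S_i$ is the symmetric matrix counting the interactions at time $\tau_i$. The *history* $A^{<t}_{uv}$ lists the interaction times of $u$ and $v$ before $t$.

**DWL tests.** For $s=(v_1,\dots,v_k)$, let $s[a\leftarrow w]$ be $s$ with its $a$-th entry replaced by $w$. For $k\ge2$, the test at time $t$ starts from $c(s)=(X_{v_1},\dots,X_{v_k})$. It repeatedly refines $c(s)$ by the multiset, over $w\in V$, of
$$\phi(s,w)=\big(c(s[1\leftarrow w]),\dots,c(s[k\leftarrow w]),\,A^{<t}_{wv_1},\dots,A^{<t}_{wv_k}\big),$$
until the partition is stable. The 1-DWL test refines $c(u)$ by the multiset of pairs $(c(v),A^{<t}_{uv})$ over the past neighbors $v$ of $u$. By Propositions 4 and 5 of Wang et al. (2024), a sufficiently deep Global HopeDGN with injective components induces the 2-DWL partition.

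**Critical timestamps.** Fix $k\le n$. Let $\Pi_i$ be the stable partition of the tuples of $k$ *distinct* nodes, computed from the first $i$ snapshots. For $k=2$ these tuples are the candidate links. The timestamp $\tau_i$ is *critical* if $\Pi_i\ne\Pi_{i-1}$, and $N_k(n)$ is the maximum number of critical timestamps.

**Coherent algebras.** A *coherent algebra* is a subalgebra of $\mathbb C^{V\times V}$ that contains the identity $I$ and the all-ones matrix $J$, and is closed under adjoints and entrywise products. Equivalently, it is the span of the relations of a coherent configuration. Its *fibers* are the minimal nonempty sets $F\subseteq V$ whose diagonal indicator $I_F$ lies in the algebra. Every matrix of the algebra has constant diagonal on each fiber. Let $L(n)$ be the maximum number of strict inclusions in a chain of coherent algebras on $V$.

## 4 Methods

We reduce the question to coherent algebras (Sec. 4.1), prove the upper bound (Sec. 4.2), and construct matching streams (Sec. 4.3). We then treat the two ends of the hierarchy (Sec. 4.4). All proofs are in Appendix B.

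### 4.1 Critical timestamps are visible on pairs

Although $k$-DWL colors $k$-tuples, new information reaches it only through pairs.

**Proposition 1.** *Fix a dynamic graph and $2\le k\le n$. There are coherent algebras $\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ such that*
$$\tau_i\text{ is critical}\iff S_i\notin\mathcal W_{i-1}\iff\mathcal W_i\ne\mathcal W_{i-1}.$$
*Hence $N_k(n)\le L(n)$. Deleting all interactions at non-critical timestamps leaves the partition unchanged at every time.*

### 4.2 The upper bound

**Proposition 2.** *For all $n\ge3$, $\;L(n)\le\frac74n-\frac1{20}\sqrt n$.*

Thus fewer than $\frac74n$ snapshots of any stream reproduce the entire evolution of its $k$-DWL partition.

The proof divides the steps of a chain into two kinds. *Pure* steps only split one-dimensional simple components. There are at most $n-1$ other steps, and we show that there are fewer than $\frac34n$ pure ones. Coming close to $\frac34n$ forces the chain to create linearly many multiplicative relations among characters. All these relations disappear by the end of the chain, and removing them costs $\Omega(\sqrt n)$ steps.

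### 4.3 Streams with many critical timestamps

The construction uses about $n/4$ *gadgets*. A gadget is a copy of the group $\mathbb F_2^2$, and its three nontrivial $\pm1$-valued characters are its *ports*. The *link* between ports $x,y$ of different gadgets is the snapshot joining $u$ to $v$ whenever $x(u)=y(v)$.

Separating the gadgets and exposing their ports takes about four critical timestamps per gadget. We then add about three links per gadget, one at a time. Most of these links already follow from earlier ones by parity, so they do not change the automorphism group. We arrange them so that the test cannot carry out the parity argument, which makes every link critical.

**Proposition 3.** *$N_2(n)\ge\frac74n-\frac32\sqrt n-O(\log n)$. Consequently, both $N_2(n)$ and $L(n)$ equal $\frac74n-\Theta(\sqrt n)$.*

**Proposition 4.** *Uniformly for $2\le k\le n$,*
$$N_k(n)\ge\tfrac74n-O\big((n^2k\log(2n/k))^{1/3}\big).$$
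*Consequently, $N_k(n)=(\frac74-o(1))n$ whenever $2\le k=o(n)$.*

### 4.4 The two ends of the hierarchy

**Proposition 5.** *For $n\ge3$, $\;N_1(n)=n-1$ and $N_n(n)=\lceil3n/2\rceil-\beta(n)-1$.*

## 5 A Worked Example

In place of experiments, we give a 16-node stream on which 2-DWL changes more often than any automorphism group can. Take four gadgets, one for each vertex of $K_4$, and assign the ports of each gadget to its three incident edges.

1. The preparation phase of Appendix B.3 gives 14 critical timestamps.
2. Linking the two ports of each edge gives 6 more. The automorphism group is now the cycle space of $K_4$, of order 8. The sixth link does not change this group, but it is critical for 2-DWL.
3. Three times in succession, choose a port $x$ on which the current group acts nontrivially, and emit the single edge $x^{-1}(1)$. Each such snapshot halves the group.

Thus $N_2(16)\ge23$, whereas $N_{16}(16)=22$.

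## 6 Conclusions

Every DWL test of sublinear order $k\ge2$ has the same worst-case number of critical timestamps to first order, namely $\frac74n$. This exceeds the number for both 1-DWL and the exact test. Two questions remain open. For $k\ge3$, our bounds on the second-order term do not match. We also do not know how the constant moves from $\frac74$ to $\frac32$ when $k$ is proportional to $n$.

## A DWL and the Folklore WL Test

Fix $k\ge2$ and a history $A$. The *atomic type* of a tuple records the equalities among its entries, their features and their pairwise histories. The Folklore $k$-WL coloring $\chi$ is the coarsest refinement of the atomic types that is *stable*. Stability means that whenever $\chi(s)=\chi(s')$, some bijection $f$ of $V$ satisfies $\chi(s[a\leftarrow w])=\chi(s'[a\leftarrow f(w)])$ for all $a$ and $w$.

We use three standard facts.

- The color $\chi(s)$ determines the color of every tuple obtained by permuting or repeating entries of $s$ (see Grohe et al., 2023).
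- Consequently, the pair colors $\chi(u,v,\dots,v)$ form a coherent configuration. We write $\mathcal W$ for its algebra.
- For $k=2$ and constant features, $\mathcal W$ is the smallest coherent algebra containing the snapshots.

The initial DWL colors record neither equalities nor histories, so the two tests need to be compared.

**Lemma A.** *Let $c$ be the stable $k$-DWL coloring. If $s,s'$ have the same equality pattern, then $c(s)=c(s')$ if and only if $\chi(s)=\chi(s')$.*

*Proof.* Since $k\ge2$, the atomic types of the tuples $s[a\leftarrow w]$ determine all histories $A_{wv_b}$. Induction on the rounds then shows that $\chi$ refines $c$.

For the converse, fix a snapshot $S$ and positions $a\ne b$. The color $c(s)$ determines the multiset of the $\phi(s,w)$, and hence $(S^2)_{v_av_b}$. If $c$ determines the corresponding entry of $S^j$, it also determines
$$(S^{j+1})_{v_av_b}=\sum_w(S^j)_{v_aw}S_{wv_b},$$
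because $(S^j)_{v_aw}$ can be read from $c(s[b\leftarrow w])$. A real symmetric matrix $S$ is a linear combination of $S^2,S^3,\dots$. So $c(s)$ determines $A_{v_av_b}$.

Call $u,v$ *twins* if $X_u=X_v$ and $A_{wu}=A_{wv}$ for all $w$. The color $c(s)$ determines whether $v_a,v_b$ are twins. By induction on the rounds, replacing an entry by a twin changes no color.

Now let $c(s)=c(s')$ with equal equality patterns, and choose a bijection $f$ with $\phi(s,w)=\phi(s',f(w))$ for all $w$. Reading $c(s[b\leftarrow w])$ for $b\ne a$ shows that $f$ maps the twin class of $v_a$ onto that of $v'_a$. After permuting within twin classes, we may assume $f(v_a)=v'_a$ for all $a$. Then $s[a\leftarrow w]$ and $s'[a\leftarrow f(w)]$ have the same color and the same equality pattern. Thus $c$, together with the equality pattern, is a stable refinement of the atomic types. It therefore refines $\chi$. ∎

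## B Proof of Propositions

### B.1 Proof of Proposition 1

Let $\chi_i$ and $\mathcal W_i$ be the objects of Appendix A for the first $i$ snapshots. By Lemma A, $\Pi_i$ is the restriction of $\chi_i$ to tuples of distinct nodes. The partition $\chi_i$ is the coarsest stable refinement of $\chi_{i-1}$ on which all functions $s\mapsto(S_i)_{v_av_b}$ are constant. Hence $\mathcal W_{i-1}\subseteq\mathcal W_i$ and $S_i\in\mathcal W_i$.

If $S_i\in\mathcal W_{i-1}$, these functions are already constant on the classes of $\chi_{i-1}$, so nothing changes.

Otherwise $\mathcal W_i\ne\mathcal W_{i-1}$, and two pairs of distinct nodes have the same old color but different entries in $S_i$. Applying stability to positions $3,\dots,k$ in turn extends them to tuples of distinct nodes with the same $\chi_{i-1}$-color. These tuples are separated by $\chi_i$, so $\tau_i$ is critical.

The last claim follows by induction, since $\chi_i$ depends only on the partition $\chi_{i-1}$ and on $S_i$. ∎

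### B.2 Proof of Proposition 2

We may assume that the chain runs from $\mathrm{span}(I,J)$ to $\mathbb C^{V\times V}$. All projections below are orthogonal projections.

**Blocks.** A coherent algebra $\mathcal A$ is a direct sum of full matrix algebras. A *block* is a minimal central projection $P$. Its *degree* $d_P$ is defined by $\mathcal AP\cong M_{d_P}(\mathbb C)$. The minimal projections below $P$ all have the same rank. We call $P$ *thin* if this rank is one, and *thick* otherwise.

A *frame* of a projection is a decomposition into pairwise orthogonal minimal projections. The number of members below each block does not depend on the frame. Let $D(F)$ be the size of a frame of $I_F$, let $D_1(F)$ count its members of rank one, and put
$$H(F)=D(F)-\tfrac12D_1(F).$$
We omit the argument when $F=V$, so $D=\sum_Pd_P$. Let $B$ be the number of blocks.

A block of degree one is both central and minimal. It is therefore supported on one fiber, and it belongs to every frame of every projection above it. A fiber $F$ is *active* if it supports a thick block of degree one. It is *settled* if $D_1(F)=|F|$, and then we also call its nodes settled. Settled nodes remain settled in larger algebras.

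**Characters.** A rank-one projection of $\mathcal A$ below $I_F$ has constant diagonal on $F$. It thus equals $xx^*/|F|$, where $|x_v|=1$ on $F$ and $x_v=0$ elsewhere. We call these vectors $x$, taken up to scalars, the *characters* of $F$. By closure under entrywise products and complex conjugation, they form a group $\Gamma(F)$ under pointwise multiplication.

Write $[x]$ for the thin block above $xx^*/|F|$. Minimal projections $e,e'$ lie below the same block exactly when $e\mathcal Ae'\ne0$. So, for characters of any two fibers,
$$[x]=[y]\iff xy^*\in\mathcal A.\tag{1}$$
Within one fiber, $xy^*\in\mathcal A$ forces $x\bar y$ to be constant. Distinct characters of $F$ therefore have distinct blocks and are orthogonal, and $|\Gamma(F)|=D_1(F)$. The constant characters of all fibers share one block, the *principal* block. Its degree is the number of fibers.

**Lemma B.1.** *Let $Q$ be the sum of the thick blocks. Then $Q_{vv}\ge\frac12$ at every unsettled node $v$.*

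*Proof.* Let $F$ be the fiber of $v$. The matrix $(I-Q)I_F$ projects onto the span of $\Gamma(F)$. This span is a unital algebra of functions on $F$, so it consists of the functions constant on the parts of some partition. The diagonal entries of the projection are the reciprocals of the part sizes, and they are all equal. They are $1$ if $F$ is settled, and at most $\frac12$ otherwise. ∎

**Steps.** Consider a step $\mathcal A\subsetneq\mathcal B$ of the chain. Primes refer to $\mathcal B$, and $\Delta$ denotes the change of a quantity. Take a $\mathcal B$-frame of a minimal projection of $\mathcal A$ below $P$, and let $m_{PP'}$ count its members below $P'$. Put
$$\nu_P=\sum_{P'}m_{PP'}\ge1,\qquad\lambda_{P'}=\sum_Pm_{PP'}\ge1.$$
Since $d_{P'}=\sum_Pm_{PP'}d_P$, we have $\Delta D=\sum_Pd_P(\nu_P-1)$. Also $\Delta B=\sum_P(\nu_P-1)-\sum_{P'}(\lambda_{P'}-1)$. Hence
$$\mu:=\Delta(D-B)=\sum_P(d_P-1)(\nu_P-1)+\sum_{P'}(\lambda_{P'}-1)\ge0.\tag{2}$$
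(The potential of Lichter et al. is $2D-B$.)

Call the step *pure* if $\mu=0$. By (2), in a pure step every new block lies below one old block and has the same degree. Moreover, only thick blocks of degree one can split, and at least one does. The principal block keeps its degree, so the fibers do not change.

Along the chain, $D-B$ grows from $0$ to $n-1$. Let $Z$ be the number of pure steps, and put $Y=\sum\max(\mu-1,0)$. Then
$$\text{length of the chain}=n-1-Y+Z.\tag{3}$$

**Lemma B.2.** *Let $F$ be a fiber of $\mathcal A$. Suppose that it contains $a$ active fibers of $\mathcal B$ and $u$ newly settled nodes. Then:*

1. *if $a\ge1$, then $F$ is active in $\mathcal A$;*
2. *$\Delta H(F)\ge\max(a-1,0)$;*
3. *$\Delta D_1(F)\ge u/2$.*

*Proof.* By $d_{P'}=\sum_Pm_{PP'}d_P$, a thick block of degree one in $\mathcal B$ lies below a block of degree one in $\mathcal A$, which must be thick. This gives part 1.

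Fix an $\mathcal A$-frame of $I_F$, and split each member $e$ into a $\mathcal B$-frame of *children*. Members of rank one do not split. Suppose that a member $e$ of larger rank has $p(e)$ children of rank one and $q(e)$ other children. Its contribution to $\Delta H(F)$ is
$$h(e)=q(e)+\tfrac12p(e)-1.$$
This is nonnegative, because $q(e)=0$ implies $p(e)\ge2$.

In each of the $a$ active fibers, mark one thick block of degree one. Each marked block is a child of some $e$. If $e$ has $j(e)$ marked children, then $h(e)\ge j(e)-1$. Call $e$ *deficient* if $h(e)<j(e)$. This forces $q(e)=j(e)\ge1$ and $p(e)\le1$.

Suppose that $e_1\ne e_2$ are both deficient, with marked children in the new fibers $F_1$ and $F_2$ respectively. No marked child of $e_1$ lies in $F_2$, and its unmarked children have total rank at most one. Thus
$$\operatorname{tr}(e_1I_{F_2})\le1<2\le\operatorname{tr}(e_1I_{F_1}).$$
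Since $e_1$ has constant diagonal on $F$, we get $|F_2|<|F_1|$. Exchanging $e_1$ and $e_2$ gives the opposite inequality. So at most one member is deficient, and $\Delta H(F)\ge\sum_ej(e)-1=a-1$. This proves part 2.

Let $U$ be the set of newly settled nodes in $F$. Then $I_F(I-Q')\ge I_U$, and Lemma B.1 gives
$$\Delta D_1(F)=\sum_ep(e)=\operatorname{tr}\big(QI_F(I-Q')\big)\ge\operatorname{tr}(QI_U)\ge u/2.\qquad∎$$

**Lemma B.3.** *$Z\le\frac34n-1$.*

*Proof.* Define
$$\Theta=D-\tfrac14\#\{\text{settled nodes}\}-\#\{\text{active fibers}\}.$$
In any step, an old fiber $F$ contributes
$$\big(\Delta H(F)-a+\mathbf 1[F\text{ active}]\big)+\big(\tfrac12\Delta D_1(F)-\tfrac14u\big)$$
to $\Delta\Theta$. Both brackets are nonnegative by Lemma B.2.

In a pure step, choose a fiber $F$ in which a block splits. Then $F$ is active and $a\le1$. If $u=0$, its contribution is at least $\Delta D(F)\ge1$. If $u>0$, then $F$ becomes settled, so $a=0$ and the first bracket is at least one. Thus $\Theta$ never decreases, and it gains at least one in each pure step. It starts at $1$ and ends at $\frac34n$. ∎

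This already gives $L(n)\le\frac74n-2$. We now derive the second-order term.

**Triples.** A *triple* of $\mathcal A$ is an ordered triple of blocks $([x],[y],[z])$, where $x,y,z$ are nonconstant characters of one fiber and $xyz=1$. By (1) and closure under entrywise products and conjugation, any two entries of a triple determine the third. Let $T$ be the number of triples. The full matrix algebra has $T=0$.

**Lemma B.4.** *In every step, $\Delta T\ge-12\mu^2$. If $\mu\le1$, then $\Delta T\ge0$. A pure step that enlarges some $\Gamma(F)$ to order at least three has $\Delta T\ge1$.*

*Proof.* Each thin block $P$ of $\mathcal A$ lies below a thin block $\pi(P)$ of $\mathcal B$. If $x\in\Gamma(F)$ and $F'\subseteq F$ is a new fiber, then $x|_{F'}$ is a character of $F'$ with block $\pi[x]$. Let $W$ be the set of thin blocks that share their image with another thin block. By (2),
$$|W|\le\sum_{\lambda_{P'}\ge2}\lambda_{P'}\le2\mu.$$

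Consider a triple $([x],[y],[z])$ with at most one entry in $W$. Suppose that $\pi[x]$ is principal. Then $[x]\in W$ and $\pi[y]=\pi[\bar z]$. Since $y\ne\bar z$, also $[y]\in W$, a contradiction. The same applies to the other entries, so the image is a triple of $\mathcal B$. Two such triples with the same image agree in at least two positions, and hence coincide. At most $3|W|^2\le12\mu^2$ triples have two or more entries in $W$. This proves the first claim.

Let $\mu\le1$, so that $|W|\le2$. Suppose that a triple has $[x],[y]\in W$. The set $W$ is closed under complex conjugation, so it contains the blocks of $x,y,\bar x,\bar y$. These characters are not all equal, as otherwise $z=1$. Two distinct ones, $x_1$ and $x_2$, therefore account for all of $W$, and $\pi[x_1]=\pi[x_2]$. The nonprincipal block $[x_1\bar x_2]$ then has principal image. So $W$ also contains the principal block, a contradiction. Hence no triple is lost.

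In a pure step, a new character $x$ of $F$ has its block below an old thick block, and so outside the image of $\pi$. If the new group has order at least three, it contains some $y\notin\{1,\bar x\}$. Then $x,y,\overline{xy}$ give an additional triple. ∎

**Lemma B.5.** *$Z\le\frac58n+48Y^2$.*

*Proof.* For each pure step, choose a fiber $F$ in which a block splits. The step has *type 1* if $D_1(F)$ is unchanged, *type 2* if $D_1(F)$ grows from one to two, and *type 3* otherwise. Let $Z_1,Z_2,Z_3$ count the three types. Since $T$ ends at zero, Lemma B.4 gives
$$Z_3\le\sum_{\mu\ge2}12\mu^2\le48\sum_{\mu\ge2}(\mu-1)^2\le48Y^2.$$

After a step of type 2, we have $D(F)\ge3$ and $D_1(F)=2$, so $|F|\ge4$. The new character has order two and is orthogonal to the constant character. It thus divides $F$ into equal halves. The fiber of any later step of type 2 has only the constant character just before that step. So it is either disjoint from $F$ or contained in one of these halves.

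It follows that the type 2 fibers with sizes in $[2^j,2^{j+1})$ are pairwise disjoint. Let $\ell$ count those with sizes in $[4,8)$. Then
$$Z_2\le\ell+\sum_{j\ge3}n/2^j=\ell+n/4.$$

By Lemma B.2(1), the active fibers of the successive algebras form a tree rooted at $V$. The $\ell$ disjoint fibers are active just before their steps, so this tree has at least $\ell$ leaves. The sum of $\max(a-1,0)$ over the tree is therefore at least $\ell-1$, and only non-pure steps contribute to it. By Lemma B.2(2), non-pure steps raise $H$ by at least $\ell-1$ in total.

Steps of type 1 raise $H$ by at least $1$, and steps of type 2 by at least $\frac12$. Since $H$ never decreases and grows from $\frac32$ to $\frac n2$, we obtain $Z_1+\frac12Z_2+\ell\le\frac n2$. Therefore
$$Z_1+Z_2\le\tfrac n2-\ell+\tfrac12\big(\ell+\tfrac n4\big)\le\tfrac58n.\qquad∎$$

**Conclusion of the proof.** If $Y\ge\sqrt n/20$, then (3) and Lemma B.3 give the proposition. Otherwise, (3) and Lemma B.5 bound the length by
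$$n-1+\tfrac58n+\tfrac{48}{400}n=\tfrac74n-1-\tfrac n{200}\le\tfrac74n-\tfrac{\sqrt n}{20}.\qquad∎$$

### B.3 Proof of Proposition 3

All constructions use constant features. Automorphisms of the history preserve every matrix in $\mathcal W$. By Proposition 1, a snapshot that is not invariant under these automorphisms is critical for every $k\ge2$.

**Halving.** Let $R\subseteq V$ have even size at least four, and suppose that the history is invariant under $\mathrm{Sym}(R)$. Split $R$ into equal halves. First emit the union of the cliques on the two halves, and then emit the clique on one half.

The first snapshot is not invariant under $\mathrm{Sym}(R)$, and the second is not invariant under exchanging the halves. Both are therefore critical. The history remains invariant under the symmetric group of each half, and symmetries supported outside $R$ survive. This is the usual wreath product step in long subgroup chains.

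**Preparation phase.** Given $m\le n/4$, divide $4m$ nodes into $\beta(m)$ parts with sizes of the form $4\cdot2^j$. Halve repeatedly until $m$ gadgets of size four remain. On each gadget, emit two different perfect matchings, one after the other.

The first matching is not invariant under $\mathrm{Sym}(4)$. The second is not invariant under swapping the ends of an edge of the first. This phase thus has $2(m-\beta(m))+2m=4m-2\beta(m)$ critical timestamps. Each matching has the form $\{uv:u\ne v,\ x(u)=x(v)\}$ for a port $x$.

A *cell* is a gadget or a single unused node. The characters of a cell are its constant character and its ports, if any. We extend them by zero to $V$.

**Linking phase.** Take three disjoint sets of $q$ labels, and give each gadget one label from each set, one per port. For every label, connect the ports that carry it by a spanning tree of links, emitted one at a time. This takes at least $3m-3q$ links.

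At any moment, call the connected components of ports *classes*. The three ports of a gadget lie in different classes, and the next link always joins two different classes. If every link is critical, the number of critical timestamps is at least
$$7m-3q-2\beta(m).\tag{4}$$

**The case $k=2$.** Let $m=\lfloor n/4\rfloor$ and $q=\lceil\sqrt m\rceil$. Give the gadgets distinct label triples $(i,j,i+j)\in\mathbb Z_q^3$. Two gadgets share at most one label, and hence at most one class at any moment.

Let $\mathcal A$ be the span of the matrices $xy^\top$, where $x,y$ are either both constant characters of cells or ports in the same class. This space contains $I$ and $J$ and is closed under adjoints. Orthogonality of characters gives closure under matrix products.

On a single cell, the spanning matrices are the $xx^\top$, which form a group under the entrywise product. Between two different cells, they are the all-ones matrix and at most one further $\pm1$ matrix. So $\mathcal A$ is a coherent algebra.

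It contains all earlier snapshots, and hence the current $\mathcal W$. The next link equals $\frac12(J+xy^\top)$ between its two gadgets, with $x,y$ in different classes. It is therefore not in $\mathcal A$, and it is critical. Now (4) gives the lower bound, and Propositions 1 and 2 give the consequence. ∎

### B.4 Proof of Proposition 4

Put $r=\lceil(k+1)\log_2(2n/k)\rceil\ge k+1$ and $q=\lceil54(n^2r)^{1/3}\rceil$. We show that $N_k(n)\ge\frac74n-O(q)$. This is trivial unless $q+1<\lfloor n/4\rfloor$, which we now assume. In particular $r\le n$, so $q\ge54r$.

For a set $K$ of gadgets, let $\partial K$ be the sum modulo two of their label triples, viewed as a vector in $\mathbb F_2^{3q}$. Write $|\cdot|$ for Hamming weight. We want the following properties:

- **(E1)** If $1\le|K|\le r$, then $|\partial K|>2$.
- **(E2)** If $r<|K|\le3r$, then $|\partial K|>k+1$.

**Choosing the labels.** Label $\lfloor n/4\rfloor$ gadgets uniformly and independently. Suppose that $|K|=p\le3r$ and $|\partial K|\le j$. Then all but at most $j$ of the $3p$ ports of $K$ can be paired so that paired ports have equal labels. Summing over the unpaired sets and the pairings, and using $3p\le q$, this has probability at most $8^p(3p/q)^{(3p-j)/2}$. The expected number of such sets $K$ is therefore at most
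$$\Big(\frac{8e\,3^{3/2}\,n\sqrt p}{q^{3/2}}\Big)^p\Big(\frac q{3p}\Big)^{j/2}\le2^{-p}\Big(\frac q{3p}\Big)^{j/2},$$
where we used $72e/54^{3/2}<\frac12$.

Summing over $p$, the expected number of violations of (E1) is at most $q$. For (E2) it is at most $2^{-r}(n/k)^{k+1}\le1$. Fix a labeling with at most $q+1$ violations, and delete one gadget from each. This leaves $m\ge\lfloor n/4\rfloor-q-1$ gadgets satisfying both properties.

Run the two phases of Appendix B.3 with these gadgets. At any moment, redefine $\partial K$ using the current classes in place of the labels. Classes refine labels, so weights can only increase, and (E1) and (E2) still hold.

**Every link is critical.** For $j\le k+1$, a *monomial* on $V^j$ is a product $x_1(v_1)\cdots x_j(v_j)$ of characters of cells. The monomials form a basis of the functions on $V^j$. The *boundary* of a monomial is the sum modulo two of the classes of its ports, so it has weight at most $k+1$. Call the monomial *admissible* if its boundary equals $\partial K$ for some $K$ with $|K|\le r$, possibly empty. Let $\mathcal F_j$ be the span of the admissible monomials.

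These spaces contain the constants. They are preserved by permuting variables, by adding a dummy variable, and by summing over a variable, since a port sums to zero.

They are also closed under products. A product of two monomials is zero unless they use the same cells in each position. In that case the boundaries add, with one correction $\partial\{C\}$ for each position where two different ports of a gadget $C$ are multiplied. So the product of two admissible monomials has boundary $\partial K$ with $|K|\le2r+k+1\le3r$. This boundary has weight at most $k+1$, and (E2) gives $|K|\le r$.

The equality relation and all earlier snapshots are combinations of monomials with zero boundary. Hence $\mathcal F_k$ contains the indicators of all atomic types. If it contains the color indicators after some round of Folklore $k$-WL, it also contains every counting function
$$s\longmapsto\sum_{w\in V}\prod_{a=1}^k\mathbf 1\big[s[a\leftarrow w]\text{ has color }c_a\big].$$
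A unital algebra of functions on a finite set contains the indicators of the level sets of its members. By induction, $\mathcal F_k$ contains the indicator of every stable color class.

If the next link $S$ were not critical, Proposition 1 would place $s\mapsto S_{v_1v_2}$ in $\mathcal F_k$. But the expansion of this function contains a monomial whose boundary has weight exactly two. By (E1), that monomial is not admissible. So every link is critical, and (4) gives $N_k(n)\ge\frac74n-O(q)$.

Finally, $k=o(n)$ implies $k\log(2n/k)=o(n)$. Together with Propositions 1 and 2, this gives the consequence. ∎

### B.5 Proof of Proposition 5

**The case $k=1$.** By induction on the rounds, colors at a later time determine colors at an earlier time. The partition of $V$ can therefore change at most $n-1$ times.

To attain this, let the $i$-th snapshot be the star joining node $i$ to all other nodes, for $i=1,\dots,n-1$. Before this snapshot, nodes $i$ and $n$ are exchanged by an automorphism. At its timestamp they have $n-1\ge2$ interactions and one interaction respectively, so they are separated.

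**The case $k=n$.** Two tuples of $n$ distinct nodes have the same atomic type exactly when an automorphism maps one to the other. By Lemma A, $\Pi_i$ is the orbit partition of the automorphism group. A timestamp is thus critical exactly when this group shrinks. Cameron, Solomon and Turull (1989) proved that the longest subgroup chain in $\mathrm{Sym}(n)$ has length $\lceil3n/2\rceil-\beta(n)-1$. This gives the upper bound.

To attain it, divide $V$ into $\beta(n)$ parts according to the binary expansion of $n$. Emit a clique on each part except the smallest, which gives $\beta(n)-1$ critical timestamps. Halve each part of size $2^j\ge2$ down to pairs. Then break the symmetry of each pair by a star centered at one of its nodes.

A part of size $2^j\ge 2$ contributes $2(2^{j-1}-1)+2^{j-1}=\frac32\cdot2^j-2$ critical timestamps, and a part of size one contributes none. The total is $\lceil3n/2\rceil-\beta(n)-1$. ∎
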